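# The Limits of One-Pass Load Balancing: Exact and Approximate Convergence under Placement Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schedulers often limit how a job may be split, for instance by capping its share on each server. We study such limits in the static load balancing game of Fardno and Etesami, where $n$ unconstrained players reach a Nash equilibrium (NE) in one pass, that is, after one best response each. First, we let $n\ge2$ players share a compact convex action set. One pass always suffices if this set is a non-obtuse polytope in the geometry given by the service rates. For every other set, there are initial conditions from which no finite sequence of best responses reaches an NE. We then show that the worst-case normalized potential gap after $k$ passes, over all games with a common action set, is $\Theta(\min\{1/\sqrt k,\,n/k\})$. On servers chosen for the given $n$ and $k$, the lower bound already holds for identical players who move in round-robin order, start from the uniform split, and face only a cap of twice the uniform share. Finally, with player-specific action sets, the worst case is $\Theta(\min\{1,\,n/k\})$.

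## 1 Introduction

Best-response dynamics balance load without a central scheduler: job owners take turns, and each redistributes its job to minimize its own waiting time. Fardno and Etesami [1] proved a very strong guarantee for this process with divisible jobs and heterogeneous servers. If every player initially uses every server, then one update per player, in any order, produces an exact NE.

Their model allows every fractional assignment. In practice, fault tolerance or isolation requirements may forbid a job to concentrate on a few servers. Convex constraints of this kind preserve both the potential function and the existence of an NE. One might therefore expect the guarantee to survive, perhaps with a few more passes, at least when all players face the same constraint.

We determine how far the guarantee extends. We first identify the common action sets for which it holds, and show that no finite number of passes can replace it for any other set. We then find, up to absolute constants, how far from equilibrium the players can be after $k$ passes. A uniform cap turns out to be as bad as any common convex constraint.

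### 1.1 Related Work

For indivisible jobs, Fotakis [2] proved convergence in $n$ steps for symmetric congestion games on extension-parallel networks. Fujishige et al. [3] explained this through M-convexity. Like [1], these works give sufficient conditions for fast convergence. Our positive result follows the pattern of [2], in which a player who has moved never needs to move again. Its proof is a comparison argument of the kind used for matrices with nonpositive off-diagonal entries [4]. The polytopes that arise are classical: Coxeter [5] showed that they are orthogonal products of simplices.

With two players, best responses amount to alternating projections. For two intersecting convex sets, these finish in one iteration or never [6]. Our negative result uses a related monotonicity argument, but it treats any number of players and identifies the sets for which nontermination occurs.

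With $n$ players, a pass is one cycle of exact block coordinate minimization. Cyclic block methods have $O(1/k)$ guarantees [7, 8], whose constants in our setting grow at least linearly with $n$. Whether the dependence on the number of blocks is necessary has been asked for several such methods [8, 9]. It can be removed under an isotonicity assumption and a special initialization [10], while lower bounds for cyclic gradient steps are given in [11]. We know of no earlier rate that is independent of $n$ for arbitrary common action sets.

The closest lower bound is that of Sun and Ye [12]; see also [13]. They show that cyclic coordinate descent is slow on an unconstrained quadratic whose off-diagonal entries are all equal. Our capped game reduces, in a limit, to a box-constrained form of this quadratic. The spectral analysis in [12] fixes $n$ and lets the matrix become singular, which corresponds to our $n/k$ regime. We need an estimate that is uniform in both parameters, and obtain it from a random walk. Our four-server examples are modeled on the complex eigenvectors of the same iteration.

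### 1.2 Contributions

- **Exact convergence.** For $n\ge2$ players with a common action set, one pass always suffices if the set is non-obtuse. Otherwise, the dynamics can fail to terminate under every update order (Theorem 3). Among full-dimensional sets, only the simplex, up to translation, scaling and point reflection, has the one-pass property for all service rates (Corollary 4).

- **A tight rate for common action sets.** A second potential function gives a normalized gap of $O(1/\sqrt k)$, independently of the number of players (Theorem 5). The minimum of this bound and the standard $O(n/k)$ bound is tight for all $n\ge2$ and $k\ge1$ under round-robin updates, even for uniform caps (Theorem 6).

- **A tight rate for player-specific sets.** Without a common set, no bound independent of $n$ tends to zero. The normalized gap can stay constant for $\Omega(n)$ passes on four identical servers (Theorem 7).

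For $n\ge2$ and $\varepsilon$ below an absolute constant, these results give the following worst-case numbers of passes needed to reach normalized gap $\varepsilon$.

| Action sets | Passes |
|---|---|
| Simplex [1], or any common non-obtuse polytope | $1$ |
| Simplex with a uniform cap | $\Theta(\min\{1/\varepsilon^2,\ n/\varepsilon\})$ |
| Any common compact convex set | $\Theta(\min\{1/\varepsilon^2,\ n/\varepsilon\})$ |
| Player-specific compact convex sets | $\Theta(n/\varepsilon)$ |

### 1.3 Organization and Notations

Section 2 describes the game. Sections 3 and 4 treat exact and approximate convergence. Section 5 works through a small example, and Section 6 concludes. The longer proofs are in the Appendix.

| Notation | Definition |
|---|---|
| $n,\ m,\ k$ | numbers of players, servers and passes |
| $\lambda_i,\ \Lambda$ | job length of player $i$, total job length |
| $\mu_j,\ s_j$ | service rate and initial load of server $j$ |
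| $A_i,\ a_i$ | action set and action of player $i$ |
| $L,\ \Phi$ | load vector, potential |
| $G_k,\ \Gamma_k$ | potential gap and total regret after pass $k$ |
| $R$ | $\sum_i\lambda_i\operatorname{diam}(A_i)$ |

## 2 Problem Formulation

### 2.1 Constrained Load Balancing Game

Server $j\in[m]$ has rate $\mu_j>0$ and initial load $s_j\ge0$. Player $i\in[n]$ has a job of length $\lambda_i>0$ and sends a fraction $a_{ij}$ of it to server $j$. The action $a_i$ must lie in a nonempty compact convex subset $A_i$ of the probability simplex $\Delta_m$. As in [1], where $A_i=\Delta_m$, the cost of player $i$ is

$$D_i(a)=\sum_{j=1}^m\frac{\lambda_ia_{ij}}{\mu_j}\Big(\frac{\lambda_ia_{ij}}2+s_j+\sum_{i'\ne i}\lambda_{i'}a_{i'j}\Big).$$

All norms, diameters and projections refer to the inner product $\langle x,y\rangle=\sum_jx_jy_j/\mu_j$. Let $L=s+\sum_i\lambda_ia_i$. The potential of [1] is $\Phi(a)=\frac12\|L\|^2$, and

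$$D_i(a)=\Phi(a)-\tfrac12\|L-\lambda_ia_i\|^2.$$

The last term does not depend on $a_i$, so a best response minimizes $\Phi$ over $A_i$.

### 2.2 Best-Response Dynamics

The best response of player $i$ is the projection of $a_i-L/\lambda_i$ onto $A_i$. It is unique and continuous in $(s,a)$. We call player $i$ *content* if it is playing its best response, or equivalently if

$$\langle L,b-a_i\rangle\ge0\qquad\forall b\in A_i.\tag{1}$$

An NE is a profile at which all players are content. Since $\Phi$ is convex, the NE are exactly its minimizers.

A *move* replaces one action by a best response, and primes denote quantities after the move. A *pass* consists of one move by each player, in an order that may change between passes. In *round-robin* order, every pass uses the order $1,\dots,n$.

We measure progress by the *potential gap* and the *total regret*,

$$G(a)=\Phi(a)-\min\Phi,\qquad \Gamma(a)=\sum_i\Big(D_i(a)-\min_{b\in A_i}D_i(b,a_{-i})\Big).$$

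Both vanish exactly at the NE. The *normalized gap* is $G/R^2$, where $R=\sum_i\lambda_i\operatorname{diam}(A_i)$; we exclude the trivial case $R=0$. For a common action set, $R$ is the diameter of the set of feasible load vectors.

## 3 Theoretical Results for Exact Convergence

In this section $A_i=A$ for all $i$. Let $d=\operatorname{diam}(A)$, let $V$ be the linear space parallel to the affine hull of $A$, and let $g$ be the projection of $L$ onto $V$. Boundaries and facets are taken relative to the affine hull. The inner normal cone at $x\in A$ is

$$\mathcal N(x)=\{u\in V:\ \langle u,b-x\rangle\ge0\ \ \forall b\in A\}.$$

Player $i$ is content exactly when $g\in\mathcal N(a_i)$, and its move gives $g'-g=\lambda_i(a_i'-a_i)$.

We begin with a second potential function, which exists because the action set is common. It is used both here and in Section 4.

**Lemma 1.** *For $c\in A$, let $\psi_c(L)=\max_{b\in A}\langle L,c-b\rangle$. Then $0\le\psi_c(L)\le d\|g\|$, and every move of a player $i$ satisfies*

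$$\psi_c(L')+\frac{\lambda_i}2\|a_i'-c\|^2\le\psi_c(L)+\frac{\lambda_i}2\|a_i-c\|^2-\frac{\lambda_i}2\|a_i'-a_i\|^2.\tag{2}$$

**Proof.** The bounds on $\psi_c$ follow from the choice $b=c$ and the Cauchy–Schwarz inequality. The mover is content after its move, so

$$\psi_c(L')=\langle L',c-a_i'\rangle=\langle L,c-a_i'\rangle+\lambda_i\langle a_i'-a_i,c-a_i'\rangle.$$

The first term is at most $\psi_c(L)$. The second equals $\frac{\lambda_i}2\big(\|a_i-c\|^2-\|a_i'-c\|^2-\|a_i'-a_i\|^2\big)$. ∎

**Definition 2.** The set $A$ is *non-obtuse* for the rates $\mu$ if it is a polytope whose inner facet normals $u_f\in V$ satisfy $\langle u_f,u_{f'}\rangle\le0$ for all distinct facets $f,f'$.

**Theorem 3.** *Fix the rates, a common action set $A$, and the job lengths of $n\ge2$ players.*

*(a) If $A$ is non-obtuse, then one pass reaches an NE, for all initial loads, initial profiles and orders.*

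*(b) Otherwise, there are initial loads and an initial profile from which no finite sequence of moves reaches an NE. Moreover, there is a nonempty relatively open set of pairs $(s,a)\in\mathbb R^m_{>0}\times A^n$ from which no finite number of passes reaches an NE, in any orders.*

**Proof.** For (a), it suffices to show that a content player $i'$ stays content when another player $i$ moves. The cone $\mathcal N(x)$ is generated by the normals of the facets that contain $x$. We can therefore write

$$g=\sum_fy_fu_f,\qquad g'=\sum_fy_f'u_f,$$

where $y\ge0$ is supported on facets containing $a_{i'}$, and $y'\ge0$ is supported on facets containing $a_i'$. Put

$$w^+=\sum_f(y_f'-y_f)^+u_f,\qquad w^-=\sum_f(y_f-y_f')^+u_f,$$

so that $g'-g=w^+-w^-$. If $y_f'>y_f$, then $a_i'$ lies on $f$, and hence $\langle u_f,g'-g\rangle=\lambda_i\langle u_f,a_i'-a_i\rangle\le0$. It follows that $\|w^+\|^2\le\langle w^+,w^-\rangle$. The right-hand side is nonpositive because the two sums involve disjoint sets of facets. Thus $w^+=0$, and

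$$g'=g'-w^+=\sum_f\min\{y_f,y_f'\}\,u_f\in\mathcal N(a_{i'}).$$

Part (b) is proved in Appendix A.1. ∎

Whether a set is non-obtuse depends on the rates. The guarantee in [1] holds for all rates, and this requirement leaves almost no freedom.

**Corollary 4.** *Let $m\ge3$, $n\ge2$ and $\dim A=m-1$. One pass reaches an NE for all rates, initial loads and initial profiles if and only if, for some $z\in\mathbb R^m$,*

$$A=\Big\{x\in\mathbb R^m:\sum_jx_j=1,\ x\ge z\Big\}\quad\text{or}\quad A=\Big\{x\in\mathbb R^m:\sum_jx_j=1,\ x\le z\Big\}.$$

**Proof.** By Theorem 3, we must find the polytopes that are non-obtuse for all $\mu$. Identify each facet with a nonconstant vector $f$ such that $\sum_jf_jx_j$ is minimized over $A$ on that facet. Its inner normal is $u_f=(\mu_j(f_j-\bar f))_j$, where $\bar f$ is the $\mu$-weighted mean of $f$. Hence

$$\langle u_f,u_{f'}\rangle=\frac1{\sum_j\mu_j}\sum_{j<l}\mu_j\mu_l(f_j-f_l)(f_j'-f_l').$$

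This is negative for two distinct coordinate vectors, and also for their negatives. Both displayed sets are therefore non-obtuse.

Conversely, take $\mu_j=\mu_l=1$ and let the other rates tend to zero. This gives $(f_j-f_l)(f_j'-f_l')\le0$ for distinct facets. So for each of the $m(m-1)$ ordered pairs $(j,l)$, at most one facet has $f_j>f_l$.

A nonconstant $f$ accounts for at least $m-1$ ordered pairs, with equality only if all its entries but one are equal. There are at least $m$ facets. Hence there are exactly $m$, and each is defined by a coordinate vector $e_j$ or by $-e_j$.

For $j\ne l$, the vectors $e_j$ and $-e_l$ cannot both occur, since both account for $(j,l)$. Nor can $e_j$ and $-e_j$, since any third facet would conflict with one of them. All signs therefore agree. ∎

**Remark.** Taking $z=0$ in the first set recovers the $n$-iteration theorem of [1], without its full-support assumption. That assumption does not help in case (b). The open set there contains profiles in the relative interior of $A^n$, and these have full support whenever some point of $A$ does.

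## 4 Theoretical Results for Approximate Convergence

We now ask how quickly the gap closes when the dynamics do not terminate. Part (a) of the next theorem follows the standard analysis of cyclic methods [7, 8]. Part (b) uses Lemma 1 to remove the dependence on $n$.

**Theorem 5.** *Consider any game, any initial profile and any $k\ge1$ passes.*

*(a) We have $G_k\le R^2\min\{1,3n/k\}$.*

*(b) If the action set is common, then also $G_k\le R^2\sqrt{3/k}$ and $\min_{1\le r\le k}\Gamma_r\le R^2\sqrt{3/k}$.*

**Proof.** Let $\delta_{ir}$ be the distance by which the action of player $i$ changes in pass $r$, and let $\ell_r=\sum_i\lambda_i\delta_{ir}\le R$. Let $a$ and $L$ be the profile and load at the end of that pass, and let $L^{(i)}$ be the load just after player $i$ moves in it. Then $\|L-L^{(i)}\|\le\ell_r$. By convexity of $\Phi$, and then by (1) at $L^{(i)}$,

$$\max\{G_r,\Gamma_r\}\le\sum_i\lambda_i\max_{b\in A_i}\langle L,a_i-b\rangle\le\sum_i\lambda_i\max_{b\in A_i}\langle L-L^{(i)},a_i-b\rangle\le\ell_rR.\tag{3}$$

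(a) By (1), a move lowers $\Phi$ by $\langle L',L-L'\rangle+\frac12\|L-L'\|^2\ge\frac12\|L-L'\|^2$. Hence $G_{r-1}-G_r\ge\ell_r^2/(2n)$. For $x_r=G_r/R^2$, inequality (3) now gives $x_r\le1$ and $x_{r-1}\ge x_r+x_r^2/(2n)$. If $x_k>0$, then

$$\frac1{x_r}-\frac1{x_{r-1}}\ge\frac1{2n+x_r}\ge\frac1{3n}\qquad(1\le r\le k).$$

Summing gives $x_k\le3n/k$.

(b) Let $a^*$ be an NE with load $L^*$, and put $c=\sum_i\lambda_ia_i^*/\Lambda\in A$. By (1), $\langle L^*,c-b\rangle\le0$ for all $b\in A$. Every feasible load therefore satisfies $\psi_c(L)\le d\|L-L^*\|\le\Lambda d^2$. Thus

$$E=\psi_c(L)+\frac12\sum_i\lambda_i\|a_i-c\|^2$$

always lies in $[0,\frac32\Lambda d^2]$. By (2), pass $r$ lowers $E$ by at least $\frac12\sum_i\lambda_i\delta_{ir}^2\ge\ell_r^2/(2\Lambda)$. Consequently $\sum_r\ell_r^2\le3\Lambda^2d^2=3R^2$, and some $r\le k$ has $\ell_r\le R\sqrt{3/k}$. Both claims follow from (3) and $G_k\le G_r$. ∎

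Our main lower bound shows that a single uniform cap attains these bounds.

**Theorem 6.** *There is an absolute constant $\alpha>0$ with the following property. For every $n\ge2$ and $k\ge1$, one can choose the number of servers $m$, their rates and their initial loads so that $n$ players with $\lambda_i=1/n$ and action set*

$$A=\{x\in\Delta_m:\ x_j\le2/m\ \ \forall j\},$$

*who start from $a_{ij}=1/m$ and move in round-robin order, have*

$$G_k\ge\alpha R^2\min\Big\{\frac1{\sqrt k},\frac nk\Big\}.$$

*If $k\le n^2$, then also $\min_{1\le r\le k}\Gamma_r\ge\alpha R^2/\sqrt k$.*

**Proof.** See Appendix A.2. ∎

In the construction, half of the servers are slow and empty. The others are fast and have backlogs spread over an interval of small width $\gamma$. During the first pass, up to half of the players leave the slow servers, and the rest mostly stay. The total load on the slow servers is then nearly correct. However, the cap forces the players who left onto the worse fast servers, which leaves a gap of order $\gamma$. Later moves only average a player's share with that of the previous mover, and the imbalance survives for order $\min\{1/\gamma^2,n/\gamma\}$ passes.

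The number of servers in Theorem 6 depends on $n$ and $k$. With general polytopes, four servers are enough. The same construction shows that Theorem 5(b) needs a common action set.

**Theorem 7.** *There is an absolute constant $\alpha>0$ such that, for every $n\ge2$ and $k\ge1$, each of the following occurs under round-robin updates from some initial profile, in some game with equal job lengths and four identical, initially empty servers:*

*(a) the action set is a common polytope, and $G_k\ge\alpha R^2\min\{1/\sqrt k,\,n/k\}$;*

*(b) the action sets are player-specific polytopes, and $G_k\ge\alpha R^2\min\{1,\,n/k\}$.*

*In both games the equilibrium load $L^*$ is equal on all servers, and $G=\frac12\|L-L^*\|^2$.*

**Proof.** See Appendix A.3. ∎

## 5 Numerical Example

We illustrate Theorem 3(b) with an instance that can be solved exactly. Take three servers of rate $1$ with initial loads $s=(2,6,0)$, and two jobs of length $8$. Neither job may put more than $4$ units on server 1. Both start from the allocation $(\frac12,\frac12,7)$.

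| Move | Player | New allocation | Load vector |
|---|---|---|---|
| 1 | 1 | $(4,\ 2+\frac14,\ 2-\frac14)$ | $(8-\frac32,\ 8+\frac34,\ 8+\frac34)$ |
| 2 | 2 | $(2-\frac18,\ 0,\ 6+\frac18)$ | $(8-\frac18,\ 8+\frac14,\ 8-\frac18)$ |
| 3 | 1 | $(4,\ 2+\frac1{16},\ 2-\frac1{16})$ | $(8-\frac18,\ 8+\frac1{16},\ 8+\frac1{16})$ |
| 4 | 2 | $(2-\frac1{32},\ 0,\ 6+\frac1{32})$ | $(8-\frac1{32},\ 8+\frac1{16},\ 8-\frac1{32})$ |

Player 1 is held back by the cap and can only equalize servers 2 and 3. Player 2 has nothing left on server 2 and can only equalize servers 1 and 3. After pass $k$, the load is $(8,8,8)+4^{-k}(-\frac12,1,-\frac12)$, so no NE is ever reached. Without the cap, the first move would already produce the load $(8,8,8)$.

## 6 Conclusions

For common action sets, the one-pass theorem of [1] extends exactly to non-obtuse polytopes. For general common sets, the best possible guarantee on the normalized gap is of order $\min\{1/\sqrt k,n/k\}$, and uniform caps already attain it. For player-specific sets, the corresponding order is $\min\{1,n/k\}$.

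Our quantitative lower bounds use a fixed update order and instances that depend on $k$. They do not exclude faster eventual convergence in a fixed game, or a better guarantee when the order is reshuffled in each pass. Lemma 1 also uses the quadratic form of the potential, and we leave open whether a rate independent of $n$ holds for nonlinear delays.

## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 3(b)

We place the players near two boundary points whose normals form an acute angle. We then show that they stay there and that $g$ never vanishes.

**Step 1: two normals at an acute angle.** Call a boundary point *regular* if its normal cone is a single ray. A full-dimensional closed convex set is the intersection of its supporting half-spaces at regular points [14, Theorem 18.8]. We apply this in the affine hull of $A$.

Suppose the distinct unit normals at regular points had pairwise nonpositive inner products. They would be at distance at least $\sqrt2$ from each other, and hence finite in number. Then $A$ would be a non-obtuse polytope. So there are regular points $p,q$ whose unit normals $u,v$ satisfy $0<\langle u,v\rangle<1$.

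Let $U_p$ be the set of unit vectors in the cones $\mathcal N(x)$ with $\|x-p\|\le\delta$, and define $U_q$ likewise. The graph of $\mathcal N$ is closed, so these sets shrink to $\{u\}$ and $\{v\}$ as $\delta\to0$. Fix $\delta>0$ and $\kappa\in(0,1)$ such that:

- any two vectors of $U_p\cup U_q$ have a positive inner product;
- $\langle u',v'\rangle\le\kappa$ for all $u'\in U_p$ and $v'\in U_q$.

Assign the *centers* $c_1=p$ and $c_2=\dots=c_n=q$. Call a state $(s,a)$ *trapped* if every $a_i$ is a boundary point within $\delta$ of $c_i$, some player is content, and $g\ne0$. A trapped state is not an NE, because $g/\|g\|$ cannot lie in both $U_p$ and $U_q$.

**Step 2: the trap persists.** Let $W=\frac12\sum_i\lambda_i\|a_i-c_i\|^2$. We claim that if a trapped state satisfies

$$W+\frac{2d\|g\|}{1-\kappa}<\frac{\delta^2}2\min_i\lambda_i,\tag{4}$$

then every state reachable from it is trapped.

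Write $g^0$ for the starting value of $g$. Assume inductively that all states so far are trapped, and consider one more move, by player $i$. Divide all the moves, including this one, into *runs*: maximal blocks of consecutive moves by players with the same center.

Applying (1) after a move, with $b$ equal to the old action, gives $\|g'\|^2\le\langle g',g\rangle$. Hence $\|g\|$ never increases. Consider the first move of any run other than the first and the current one. Of the directions of $g$ before and after this move, one lies in $U_p$ and the other in $U_q$. Therefore $\|g'\|\le\kappa\|g\|$ at this move. The values of $\|g\|$ at the starts of the runs thus sum to at most

$$\|g^0\|(1+1+\kappa+\kappa^2+\cdots)\le\frac{2\|g^0\|}{1-\kappa}.$$

Sum (2) over a run, taking $c$ to be its center. This shows that $W$ grows during the run by at most $d$ times the value of $\|g\|$ at its start. By (4), the new action $a_i'$ is therefore within $\delta$ of $c_i$.

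The old action $a_i$ is a boundary point, so $\mathcal N(a_i)$ contains a unit vector $\nu$. Both $\nu$ and $g/\|g\|$ lie in $U_p\cup U_q$, and hence

$$\langle\nu,g'\rangle=\langle\nu,g\rangle+\lambda_i\langle\nu,a_i'-a_i\rangle\ge\langle\nu,g\rangle>0.$$

Thus $g'\ne0$. Player $i$ is now content, so $g'\in\mathcal N(a_i')$ and $a_i'$ is a boundary point. This proves the claim.

**Step 3: initial conditions.** Take $a_i=c_i$ and $s=\epsilon u-\sum_i\lambda_ic_i+t\mu$, with $t$ large enough that $s>0$. The vector $\mu$ is orthogonal to $V$, since $\langle\mu,x\rangle=\sum_jx_j$. Hence $g=\epsilon u$. For small $\epsilon>0$, this state is trapped and satisfies (4), which proves the first assertion.

A move changes $a_i$ by at most $\|g\|/\lambda_i\le\epsilon/\lambda_i$. So, for small $\epsilon$, (4) also holds at the end of the first pass, in each of the $n!$ orders. By continuity, for all nearby pairs $(s,a)$ and all orders, $g\ne0$ after every move of the first pass, and (4) holds at its end. Each player has then moved to a boundary point within $\delta$ of its center. The resulting state is trapped, and Step 2 applies. No earlier state was an NE, since moves leave an NE unchanged. ∎

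### A.2 Proof of Theorem 6

We first reduce the game to coordinate minimization of a quadratic, and then analyze that process by a random walk. Put

$$\gamma=\frac1{150}\min\Big\{\frac1{\sqrt k},\frac nk\Big\},\qquad\beta=n\gamma,\qquad h(u)=\frac14+\gamma\Big(u-\frac34\Big).$$

The function $h$ is positive and increasing on $[0,1]$.

**Step 1: the instance.** Let $m=2N$, so that the cap is $1/N$. Each *fast* server $j\le N$ has rate $1$ and initial load $s_j=h((j-\frac12)/N)$. Each of the $N$ *slow* servers has rate $1/N$ and initial load $0$. Two actions differ by at most $1/N$ in each coordinate, so $R^2\le1+1/N$.

By symmetry and uniqueness of best responses, each player always treats the slow servers equally. We consider only such actions. Let $y_i\in[0,1]$ be the total share of player $i$ on the slow servers, and put $x_i=4y_i-1\in[-1,3]$. Initially $x_i=1$. Bars denote averages over the players. Define

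$$e(a_i)=\sum_{j\le N}s_ja_{ij}-\int_0^{1-y_i}h(u)\,du.$$

For given $y_i$, this is smallest when the fast servers are filled to the cap in increasing order. If the last one used receives the share $v\le1/N$, the minimum is $\frac{\gamma v}2(\frac1N-v)$. Thus $e\ge0$ always, and $e\le1/(2N)$ for this filling.

Let $X_j=\frac1n\sum_ia_{ij}$. The slow servers contribute $\bar y^2/2$ to $\Phi$, and the fast servers contribute $\frac12\sum_{j\le N}(s_j+X_j)^2$. Moreover,

$$\int_0^{1-y}h=\int_0^{3/4}h-\frac14\Big(y-\frac14\Big)+\frac\gamma2\Big(y-\frac14\Big)^2.$$

Expanding gives, for a constant $C$ independent of the profile,

$$\Phi(a)=C+Q(x)+\frac1n\sum_ie(a_i)+\frac12\sum_{j\le N}X_j^2,\qquad Q(x)=\frac1{32}\Big(\bar x^2+\frac\gamma n\sum_ix_i^2\Big).$$

The last term of $\Phi$ lies in $[0,1/(2N)]$. Comparison with actions that fill the fast servers in order yields three facts.

1. We have $\min\Phi\le C+1/N$, and hence $G(a)\ge Q(x)-1/N$.
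2. The regret of player $i$ is at least $Q(x)-\min_{z\in[-1,3]}Q(z,x_{-i})-1/N$.
3. A best response minimizes $Q(\cdot,x_{-i})$ over $[-1,3]$ up to an error of $1/N$.

The function $Q$ is strongly convex and does not depend on $N$. Let $N\to\infty$ with $n$ and $k$ fixed. By the third fact and induction, the first $kn$ iterates of $x$ converge to those of exact round-robin minimization of $Q$ on $[-1,3]^n$, started at $(1,\dots,1)$. We now study this exact process.

**Step 2: an averaging recurrence.** Let $z_t$ be the value chosen in move $t$, and set $z_t=1$ for $1-n\le t\le0$. Then $z_t$ is the point of $[-1,3]$ nearest to

$$\hat z_t=-\frac1{1+\beta}\sum_{u=1}^{n-1}z_{t-u}.$$

Let $t_0$ be the smallest $t\ge1$ with $n+1-2t\le1+\beta$. Then $t_0\le\lceil n/2\rceil$. By induction, $\hat z_t=-(n+1-2t)/(1+\beta)$ for $1\le t\le t_0$. Thus $z_t=-1$ for $1\le t<t_0$, and $z_{t_0}=\hat z_{t_0}\in[-1,0]$.

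Whenever $z_{t-1}=\hat z_{t-1}$, we have $\sum_{u=1}^{n-1}z_{t-u}=-\beta z_{t-1}-z_{t-n}$. Then $\hat z_t$ is a convex combination of earlier values, so it is feasible. By induction,

$$z_t=\frac\beta{1+\beta}z_{t-1}+\frac1{1+\beta}z_{t-n}\in[-1,1]\qquad(t>t_0).\tag{5}$$

**Step 3: the random walk.** Consider a walk on the integers that takes a short step $-1$ with probability $\beta/(1+\beta)$, and a long step $-n$ otherwise. Start it at $t>t_0$. By (5), $z_t$ is the expected value of $z$ at the first position that is at most $t_0$.

Let $S$ be the number of short steps before the $k$th long step. It is a sum of $k$ independent geometric variables, and

$$\operatorname{Var}S=k\beta(1+\beta)\le\frac{n^2}{150}+\frac{n^2}{150^2}\le\frac{n^2}{144}.$$

An integer median $M\ge0$ of $S$ therefore satisfies $\mathbb E|S-M|\le\mathbb E|S-\mathbb ES|\le n/12$.

Let $J=\{t_0-n+1,\dots,0\}$. We have $z=1$ on $J$, and $|J|\ge\lfloor n/2\rfloor\ge n/3$. If the $k$th long step lands in $J$, it starts above $t_0$. Its endpoint is then the first position that is at most $t_0$. With $T=kn+M$, it follows that

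$$z_{T+j}\ge1-2\Pr[\,j+M-S\notin J\,]\qquad(j\in J).$$

For each value of $S$, at most $|S-M|$ elements $j\in J$ have $j+M-S\notin J$. Summing over $j$ gives

$$\sum_{j\in J}z_{T+j}\ge|J|-\frac n6\ge\frac{|J|}2,\qquad\text{and hence}\qquad\sum_{j\in J}z_{T+j}^2\ge\frac{|J|}4\ge\frac n{12}.$$

These values are held by distinct players after move $T$, so $Q\ge\gamma/384$ at that time. Since $Q$ never increases and $T\ge kn$, the same bound holds throughout the first $k$ passes. The first fact of Step 1 now gives $G_k\ge\gamma R^2/400$ for large $N$.

**Step 4: regret.** After any move $t\ge t_0$ of the exact process, $\bar x=-\gamma z_t$. The unconstrained minimizer of $Q(\cdot,x_{-i})$ is then $(\beta z_t+x_i)/(1+\beta)$, which is feasible. Moving to it lowers $Q$ by $(\bar x+\gamma x_i)^2/(32(1+\beta))$. The sum of these amounts over all players is

$$\frac{n(1+2\gamma)\bar x^2+\gamma^2\sum_ix_i^2}{32(1+\beta)}\ge\frac\beta{1+\beta}\,Q(x).$$

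If $k\le n^2$, then $\gamma=1/(150\sqrt k)$ and $\beta/(1+\beta)\ge1/151$. For large $N$, the second fact of Step 1 gives $\Gamma_r\ge\gamma R^2/(151\cdot400)$ for all $1\le r\le k$. Both claims hold with $\alpha=10^{-7}$. ∎

### A.3 Proof of Theorem 7

We make the best responses spiral slowly along a cone whose apex is the equilibrium. Here $\mathrm i$ denotes the imaginary unit.

**Step 1: the spiral.** Take four empty servers of rate $1$, and let every job have length $1/n$. Identify $\{x\in\mathbb R^4:\sum_jx_j=0\}$ isometrically with $\mathbb C\times\mathbb R$. We write actions as $\frac14\mathbf1+\tau p$, where $\tau>0$ is small enough that all the points used lie in $\Delta_4$. Then $\Phi=\frac18+\frac{\tau^2}2\|\bar p\|^2$, where $\bar p$ is the average of the players' points.

Every action set below contains $p=0$. Hence $L^*=\frac14\mathbf1$ and $G=\frac12\|L-L^*\|^2$. The factor $\tau$ cancels in $G/R^2$, so we drop it.

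Let $w=\rho e^{\mathrm i\theta}$, where $\rho^n=e^\epsilon\in(1,2]$, and put

$$\zeta=-\frac1n\sum_{u=0}^{n-1}w^u,\qquad\sigma=\frac1n\sum_{u=0}^{n-1}\rho^u\ge1.$$

We will choose $w$ so that $\operatorname{Re}\zeta>0$. Let $\eta=(\operatorname{Re}\zeta/\sigma)^{1/2}\le1$, and define

$$p_t=(w^{-t},\ \eta\rho^{-t}),\qquad1-n\le t\le kn.$$

The players start at $p_{1-n},\dots,p_0$, and we want move $t$ to select $p_t$. The average after that move would be $\bar p_t=(-\zeta w^{-t},\ \eta\sigma\rho^{-t})$, which satisfies

$$\langle\bar p_t,p_{t'}\rangle=\rho^{-t-t'}\Big(\operatorname{Re}\zeta-\operatorname{Re}\big(\zeta e^{\mathrm i\theta(t'-t)}\big)\Big).\tag{6}$$

This vanishes for $t'=t$. Suppose the mover's set is the convex hull of $0$ and some points $p_{t'}$, including $p_t$, for which (6) is nonnegative. Then $p_t$ is its best response, by (1). We use two choices of sets.

- For part (a), all players use the convex hull of $0$ and all the points $p_t$. It suffices that $\zeta$ be real and positive.
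- For part (b), the player who moves at time $t$ uses the convex hull of $0$ and the points $p_{t'}$ with $t'\equiv t\pmod n$. It suffices that $n\theta=2\pi-\phi$ and $\arg\zeta=-\phi/2$, where $\phi=2\pi/q$ for an integer $q\ge3$. Indeed, the argument of $\zeta e^{\mathrm i\theta(t'-t)}$ is then an odd multiple of $\pi/q$, so its cosine is at most $\cos(\pi/q)$.

In both cases $\|p_t\|^2\le8$, so $R^2\le32$. The real coordinate of $\bar p_{kn}$ gives

$$\frac{G_k}{R^2}\ge\frac{\eta^2\sigma^2\rho^{-2kn}}{64}\ge\frac{\operatorname{Re}\zeta}{64}\,e^{-2\epsilon k}.\tag{7}$$

For $n=2$, take $\theta=\pi$ and $\epsilon=1/(2k)$. Then $\zeta=(\rho-1)/2\ge1/(8k)$, so (6) is always nonnegative and (7) proves both parts. From now on, let $n\ge3$.

**Step 2: choosing $w$.** Let $0<\phi\le1/4$ and $\theta=(2\pi-\phi)/n$. Then

$$\zeta=\frac{1-e^{\epsilon-\mathrm i\phi}}{n(e^{\epsilon/n+\mathrm i\theta}-1)}.$$

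For $x\ge0$ and $0<y<\pi$, the identity $e^z-1=2e^{z/2}\sinh(z/2)$ gives

$$\arg(e^{x+\mathrm iy}-1)=\frac{\pi+y}2-F(x,y),\qquad F(x,y)=\arctan\frac{\tanh(x/2)}{\tan(y/2)}\ge0.$$

Therefore

$$\arg\zeta=F(\epsilon,\phi)+F(\epsilon/n,\theta)-\frac{\theta+\phi}2.$$

We need the two values of $F$ to sum to $\omega$, where $\omega=(\theta+\phi)/2$ in part (a) and $\omega=\theta/2$ in part (b). In both cases $\omega\le\pi/3+1/12<1.14$. Hence $\tan\omega\le2\omega$, and

$$\xi:=\tan\omega\,\tan(\phi/2)\le1.02\,\omega\phi<1/3.$$

The sum is $0$ at $\epsilon=0$, and it is at least $\omega$ when $\tanh(\epsilon/2)=\xi$. It therefore equals $\omega$ for some $\epsilon>0$ with $\tanh(\epsilon/2)\le\xi$. For this choice,

$$\epsilon\le e^\epsilon-1\le\frac{2\xi}{1-\xi}\le\min\{1,4\omega\phi\}.$$

In particular, $e^\epsilon\le2$, as required. The numerator of $\zeta$ has modulus at least $2\sin(\phi/2)$. The denominator has modulus at most $n(\rho-1)+n\theta\le1+2\pi$. Since $|\arg\zeta|\le\phi/2$, we obtain

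$$\operatorname{Re}\zeta\ge\frac{\sin\phi}{1+2\pi}\ge\frac\phi8.$$

**Step 3: choosing $\phi$.** For part (a), take $\phi=\frac14\min\{1/\sqrt k,n/k\}$. Then

$$\epsilon k\le4k\phi\Big(\frac\pi n+\frac\phi2\Big)\le\pi+\frac18<4.$$

For part (b), take $\phi=2\pi/q$ with $q=26\lceil k/n\rceil$. Then $\frac\pi{26}\min\{1,n/k\}\le\phi<\frac14$, and

$$\epsilon k\le\frac{4\pi k\phi}n\le\frac{8\pi^2}{26}<4.$$

In each case, (7) gives $G_k/R^2\ge e^{-8}\phi/512$, which is the required bound. ∎
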